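# Accumulating before the Sign: Sharp Momentum Thresholds for Maximizing Nonsmooth Concave Losses from Attack Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based adversarial attacks maximize a loss over a box, but they replace the gradient by a normalized direction. We ask which directions retain enough information to solve the problem. We study Lipschitz concave losses with a fixed choice of supergradients, and methods that may query any point of the box but observe only the directions.

For the directions of MI-FGSM with decay factor $\mu\in[0,1]$ in dimension $d\ge3$, a number of queries polynomial in $d$ and $\log(1/\varepsilon)$ gives accuracy $\varepsilon$ **if and only if $1/2\le\mu<1$**. Below $1/2$, every method has an error floor. At the usual value $\mu=1$, it needs $\Omega(1/\varepsilon)$ queries. In between, for fixed $d$ and $\mu$, the complexity is $\log^3(1/\varepsilon)$ up to a factor $\log\log(1/\varepsilon)$.

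More generally, the signs of a summable nonnegative filter of past gradients permit arbitrary accuracy exactly when the subsums of its weights fill an interval. For AdaGrad and RMSProp directions, $O(d^3\log(d/\varepsilon))$ queries suffice. These upper bounds come from one cutting-plane method that never learns the scale of any gradient coordinate.

## 1. Introduction

Neural networks can be misled by small perturbations of their inputs. Such perturbations are usually found by maximizing the loss over a box around the input, and the standard attacks do not follow the gradient itself. FGSM [2] and I-FGSM [3] follow its sign. MI-FGSM [4] follows the sign of a discounted sum of $l_1$-normalized gradients. The training methods Signum [5] and Lion [6] are built in a similar way.

Tao et al. [1] interpret these attacks as gradient methods with coordinate-wise step-sizes. They argue that normalizing by accumulated gradients is better than normalizing by the current one, and they analyze an adaptive method on concave losses. They also ask whether the sign methods converge, and how gradients can be normalized without losing convergence.

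For nonsmooth losses, the known answers concern particular iterations. Sign descent can fail for every step-size [7]. Sign descent with fixed momentum, and its matrix version Muon, can fail too [8, 9]. The proposed remedies change what the iteration receives: they add error feedback [7, 8], vary the momentum over time [9], or use magnitudes [10]. This leaves open whether the failure lies in the update or in the directions.

Three questions arise. *Can any method maximize a concave loss from the directions of MI-FGSM alone? If so, how much accumulation is needed? How many queries does the normalization cost?* Our contributions are as follows.

- We determine when MI-FGSM directions allow complexity polynomial in $d$ and $\log(1/\varepsilon)$. For $d\ge3$, the range is $1/2\le\mu<1$. In this range the exponent of $\log(1/\varepsilon)$ is three, even for randomized methods.
- We characterize the summable nonnegative momentum filters whose signs allow arbitrary accuracy. The criterion is Kakeya's classical condition on subsums.
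- We give a scale-free cutting-plane method. It shows that AdaGrad and RMSProp directions retain the $\log(1/\varepsilon)$ dependence of exact gradients, whereas current-gradient signs impose an error floor.
- We show that free movement is necessary. For fixed $\mu<1$, no nonnegative coordinate-wise step-sizes computed from the directions make MI-FGSM converge on all such losses.

## 2. Related work

We first state the problem, then describe the direction rules and earlier results on partial gradient information.

### 2.1. Optimization problem

After rescaling, the attack problem is
$$J^*=\max_{x\in Q}J(x),\qquad Q=[-1,1]^d .$$
As in the analysis of [1], the loss is concave. We allow it to be nonsmooth.

**Assumption 1.** There is a fixed map $g:Q\to\mathbb R^d$ such that, for all $x,y\in Q$,
$$J(y)\le J(x)+\langle g(x),y-x\rangle,\qquad \|g(x)\|_1\le1 .$$

Thus a repeated query uses the same supergradient, as with deterministic backpropagation. We write $h=g$ in the *plain* case and $h=g/\|g\|_1$ in the *normalized* case, with $0/0=0$. **Every theorem below holds in both cases.**

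A point $x$ is *$\varepsilon$-optimal* if $J^*-J(x)\le\varepsilon$. Throughout, $0<\varepsilon<1/8$.

### 2.2. Gradient-based attack methods

Given queries $x_1,x_2,\dots$, a *sign filter* with weights $w_0>0$ and $w_k\ge0$ produces
$$u_t=\operatorname{sign}\Big(\sum_{k=0}^{t-1}w_k\,h(x_{t-k})\Big). \tag{1}$$
MI-FGSM uses $w_k=\mu^k$ in the normalized case, and Signum uses these weights in the plain case. I-FGSM has $\mu=0$. So does HBI-FGSM [1], which applies momentum after taking the sign.

The *adaptive rule* produces
$$u_{t,i}=\frac{h_i(x_t)}{\sqrt{V_{t,i}}},\qquad V_{t,i}=\beta_tV_{t-1,i}+(1-\beta_t)h_i(x_t)^2,\qquad V_0=0, \tag{2}$$
with known $\beta_t\in[0,1)$. AdaGrad [11] corresponds to $\beta_t=1-1/t$, and RMSProp to constant $\beta_t$. These are the directions of AdaI-FGM and AdaMI-FGM [1] without their stabilizing constant. As observed in [1], using only the current gradient, that is $\beta_t=0$, gives the sign.

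The closest negative results are [7–9]. Parshakova et al. [8] prove failure of sign momentum for $\mu<1/2$ under scalar step-sizes that depend on past subgradients. Lai, Lin and Zhang [9] prove failure of Muon under such step-sizes for every fixed $\mu<1$.

Those step-sizes see more information than our methods do, but the moves they allow are more restricted. Our simplest hard instance adapts the ridge function of [7, 8]. The number $1/2$ already occurs in [8] as the limit of a counterexample. We show that it is the exact point at which the directions become sufficient.

### 2.3. Optimization with partial gradient information

With exact values and gradients, the complexity on a box is $\Theta(d\log(1/\varepsilon))$ [12, 13]. Polynomial bounds are also known when one can request chosen bits of a gradient [14], or signs of derivatives in chosen directions [14, 15]. Coordinate signs are studied for special function classes in [16].

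Rules (1) and (2) offer neither chosen bits nor chosen directions. Both are unchanged if each coordinate of $h$ is multiplied by its own positive constant. A method therefore cannot simply read off a cutting plane.

We use several classical ideas. The choice of query points comes from regret matching [17]. Combining it with cutting planes follows the "ellipsoid against hope" of Papadimitriou and Roughgarden [18]. Encoding a number by a discounted binary sequence is a $\beta$-expansion [19], an idea also used in analog-to-digital conversion [20]. The additional task here is to measure gradients whose coordinate scales are unknown and have no lower bound.

## 3. Direction-based methods for adversarial attacks

We first state what each rule permits, and then present the algorithm behind the upper bounds. All proofs are in the Appendix.

### 3.1. Analyzing the directions

A *direction-based method* knows $d$, $\varepsilon$ and the rule. It chooses queries $x_1,\dots,x_T\in Q$ and an output in $Q$. Each choice may depend on earlier directions and on internal randomness. The method sees no loss values, and only queries are counted.

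Let $\mathcal T(d,\varepsilon)$ be the least $T$ for which some such method returns an $\varepsilon$-optimal point with probability at least $2/3$ on every instance satisfying Assumption 1. Set $\mathcal T=\infty$ if there is none. Our upper bounds are deterministic and hold for every $d\ge1$. The constants $c,C>0$ in the theorems are absolute.

**Theorem 1 (MI-FGSM).** *Let $d\ge3$ and $w_k=\mu^k$.*

*(a) If $0\le\mu<1/2$, then $\mathcal T(d,\varepsilon)=\infty$ for $\varepsilon<(1-2\mu)/8$.*

*(b) If $1/2\le\mu<1$, then*
$$\mathcal T(d,\varepsilon)\le\frac{Cd^5}{1-\mu}\log^3\frac d\varepsilon .$$
*For all $\varepsilon$ below a threshold depending only on $\mu$,*
$$\mathcal T(d,\varepsilon)\ge c\,\frac{\log^3(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

*(c) If $\mu=1$, then $1/(8\varepsilon)\le\mathcal T(d,\varepsilon)<\infty$.*

The threshold $1/2$ is one case of a general criterion.

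**Theorem 2 (General filters).** *Let $d\ge3$ and $\sum_kw_k=1$. Then $\mathcal T(d,\varepsilon)$ is finite for every $\varepsilon$ if and only if*
$$\Big\{\sum_{k\in S}w_k:\ S\subseteq\{0,1,2,\dots\}\Big\}=[0,1]. \tag{3}$$
*In that case $\mathcal T(d,\varepsilon)\le Cn\,d^5\log^2(d/\varepsilon)$, where $n$ is the least integer with $\sum_{k\ge n}w_k\le\frac12(\varepsilon/(8d))^6$.*

By Kakeya's theorem [21], condition (3) holds exactly when, with the positive weights arranged in nonincreasing order, each is at most the sum of those after it.

**Theorem 3 (Adaptive directions).** *For rule (2) with $\beta_t>0$ for all $t\ge2$,*
$$\mathcal T(d,\varepsilon)\le Cd^3\log(d/\varepsilon).$$

The method behind Theorem 1(b) revisits earlier points, so it may move against the current direction. Some such moves are unavoidable.

**Theorem 4 (Forward steps).** *Let $d\ge3$ and $w_k=\mu^k$ with $0\le\mu<1$. There is $\varepsilon_\mu>0$ with the following property. Suppose a direction-based method obeys*
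$$x_{t+1}=\operatorname{Clip}_Q(x_t+D_tu_t),\qquad D_t\text{ diagonal and nonnegative}.$$
*Then, whatever its number of queries, there is an instance on which its output is $\varepsilon_\mu$-optimal with probability at most $1/2$.*

Finally, a coordinate-wise gradient bound, of the kind assumed in [1], removes the dependence on dimension.

**Theorem 5 (High dimension).** *Let $w_k=\mu^k$ with $1/2\le\mu<1$, and assume also $\|g(x)\|_\infty\le1/d$ on $Q$. A deterministic direction-based method makes $\varepsilon^{-O(1)}/(1-\mu)$ queries, independently of $d$, and at least one queried point is $\varepsilon$-optimal.*

### 3.2. A scale-free cutting-plane method

Set $\gamma=\varepsilon/(8d)$ and $\eta=\gamma^6$. The method has three parts.

**Comparisons.** A *comparison* $(x,y,\lambda)$, with $\lambda\in[0,1]$, returns signs $\sigma_i\in\{\pm1\}$ satisfying
$$\sigma_i\big(\lambda h_i(x)+(1-\lambda)h_i(y)\big)\ge-\eta\quad\text{for all }i. \tag{4}$$
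Under (3), we obtain one by querying $x$ and $y$ in an order that gives $x$ total weight close to $\lambda$.

**Meters.** For a coordinate $i$ and a finite nonempty set $X\subset Q$, we build a *meter* from comparisons. It has an unknown scale $c_i\in[0,1]$. Given a point $x$, it returns one of the following:

- a *reading* $v_i$ with $|v_i|\le\gamma^{-4}$ and $|h_i(x)-c_iv_i|\le\gamma$;
- an *alarm* $\sigma\in\{\pm1\}$, which certifies that $\sigma h_i\ge-3\gamma$ on $X$.

It may also raise an alarm while being prepared.

**Coordinate regrets.** For a finitely supported distribution $\pi$ on $Q$, define
$$R_{i,\sigma}(\pi)=\mathbb E_\pi\big[h_i(x)(\sigma-x_i)\big].$$
The vector $h(x)$ is $g(x)$ times a factor at least one. Hence, for a maximizer $x^*$,
$$J^*-J(\mathbb E_\pi x)\le\mathbb E_\pi\langle h(x),x^*-x\rangle\le\sum_i\max_{\sigma=\pm1}R_{i,\sigma}(\pi). \tag{5}$$
It is therefore enough to make each coordinate's regret small. This does not require the relative scales of the coordinates.

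> **Algorithm 1.** Scale-free cutting planes
>
> **Input:** dimension $d$ and accuracy $\varepsilon$.
>
> 1. Set $X=\{0\}$.
> 2. For rounds $j=1,\dots,2d+1$:
>    - Unfreeze all coordinates and prepare their meters on $X$.
>    - Run the procedure of Lemma A.3 on the unfrozen coordinates.
>    - Whenever meter $i$ raises an alarm $\sigma$, record $(i,\sigma)$, freeze $x_i=\sigma$ for this round, and restart the procedure.
>    - When the procedure finishes, store its distribution $\pi_j$ and add its support to $X$.
> 3. Choose a round $j$ all of whose alarms were recorded again in later rounds.
>
> **Output:** $\mathbb E_{\pi_j}x$.

Step 3 handles the unknown scales. An alarm concerns only earlier rounds, so freezing a coordinate is initially a guess. A later occurrence of the same alarm proves that the guess was harmless. There are only $2d$ possible alarms, so some round has all its guesses confirmed.

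## 4. Comparison between direction rules

### 4.1. Consequences for common rules

The following table assumes $d\ge3$. Its constants may depend on the fixed momentum parameters.

| Directions | Query complexity |
|---|---|
| I-FGSM, HBI-FGSM | infinite |
| Sign of a finite-window average | infinite for small $\varepsilon$ |
| MI-FGSM, $\mu<1/2$ | infinite for small $\varepsilon$ |
| MI-FGSM, $1/2\le\mu<1$ | $O(d^5\log^3(d/\varepsilon))$ |
| MI-FGSM, $\mu=1$ | $\Omega(1/\varepsilon)$ |
| Lion, both momentum parameters in $[1/2,1)$ | $O(d^5\log^3(d/\varepsilon))$ |
| AdaGrad, RMSProp | $O(d^3\log(d/\varepsilon))$ |

Lion with parameters $b_1,b_2$ has $w_0=1-b_1$ and $w_k=b_1(1-b_2)b_2^{k-1}$ for $k\ge1$. In the stated range, the tail subsums fill $[0,b_1]$ and $w_0\le b_1$, so (3) holds.

The Nesterov form of sign momentum has weights $1+\mu,\mu^2,\mu^3,\dots$. For $\mu<1$, Kakeya's condition gives it the different threshold $\mu\ge1/\sqrt2$.

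### 4.2. Discussion

The three logarithms in Theorem 1(b) count cuts, bits per gradient, and queries per bit. The lower bound shows that these costs really multiply, up to the factor $\log\log(1/\varepsilon)$.

The results give an algorithm-independent form of the distinction in [1] between current and accumulated gradients. They also separate two uses of accumulation. In the adaptive denominator, any positive memory suffices. Inside the sign, geometric memory must have decay factor at least $1/2$, and polylogarithmic complexity also requires it to fade.

Algorithm 1 establishes query bounds and is not proposed as a practical attack. The theorems make no claim about nonconcave losses, stochastic gradients or transferability.

## 5. Conclusion and future work

We have characterized which summable sign filters allow Lipschitz concave maximization from directions alone. For MI-FGSM, we have found the exact range of momentum that permits polylogarithmic dependence on accuracy, and the exponent in that range. The factor $\log\log(1/\varepsilon)$, the optimal power of $d$, and the exact complexity at $\mu=1$ remain open.

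## A. Appendix

### A.1. Convergence analysis of Algorithm 1

Lemmas A.2 and A.3 hold for any $0<\gamma\le1/8$, with $\eta=\gamma^6$. Recall that $|h_i|\le1$.

**Lemma A.1 (Grünbaum [22]).** *A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side.*

**Lemma A.2.** *Meters on $X$ can be prepared with $|X|^2$ comparisons shared by all coordinates, and $O(\log(1/\gamma))$ further comparisons per coordinate. Each use of a meter takes $O(\log(1/\gamma))$ comparisons.*

*Proof.* We omit the coordinate index.

*Choosing references.* Make the comparison $(x,x',1-\gamma)$ for every ordered pair in $X$, including $x=x'$. Look for $y\in X$ such that $(y,x',1-\gamma)$ was answered $+1$ for every $x'$. If there is none, every $x\in X$ satisfies $(1-\gamma)h(x)\le\gamma+\eta$. Then $h\le2\gamma$ on $X$, and we raise alarm $-1$.

Likewise, look for $z\in X$ whose answers were all $-1$, and raise alarm $+1$ if there is none. If both references exist, then
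$$-\eta-(1-\gamma)h(y)\le\gamma h(x')\le\eta-(1-\gamma)h(z)\qquad(x'\in X). \tag{6}$$
In particular, $h(y)\ge-\eta$ and $h(z)\le\eta$.

*Measuring a ratio.* Suppose we know that $h(x)\ge-\eta$. Make the comparison $(x,z,\gamma^2)$. If the answer is $+1$, then
$$-h(z)\le\frac{\gamma^2+\eta}{1-\gamma^2}\le2\gamma^2 .$$
By (6), $h\le3\gamma$ on $X$, and we raise alarm $-1$.

Otherwise, $F(\lambda)=\lambda h(x)+(1-\lambda)h(z)$ satisfies $F(\gamma^2)\le\eta$ and $F(1)\ge-\eta$. Bisect $[\gamma^2,1]$, keeping these inequalities at the left and right endpoints, until the length is at most $\eta$. Since $F$ is $2$-Lipschitz, the right endpoint $\lambda$ satisfies $|F(\lambda)|\le3\eta$. With $\theta=(1-\lambda)/\lambda$,
$$0\le\theta\le\gamma^{-2},\qquad|h(x)+\theta h(z)|\le3\gamma^4. \tag{7}$$

Symmetrically, if we know that $h(x)\le\eta$, we obtain either alarm $+1$ or a number $\theta$ with
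$$0\le\theta\le\gamma^{-2},\qquad|h(x)+\theta h(y)|\le3\gamma^4. \tag{8}$$
To finish the preparation, apply the latter procedure to $x=z$. If it raises no alarm, call its result $\theta_0$.

*Producing a reading.* For a new point $x$, the comparison $(x,x,1)$ tells us which procedure applies. Return $v=\theta\theta_0$ in case (7), and $v=-\theta$ in case (8). Then $|v|\le\gamma^{-4}$ and $|h(x)-h(y)v|\le6\gamma^2$.

Take the scale to be $\max\{h(y),0\}$. It differs from $h(y)$ by at most $\eta$, so the total error is at most $7\gamma^2\le\gamma$. ∎

**Lemma A.3.** *Suppose some coordinates are frozen, and every requested point yields readings $|v_i|\le\gamma^{-4}$ for the others. With $O(d\log(d/\gamma))$ requests, one can find a distribution $\pi$ on at most $2d+1$ of the requests such that*
$$\mathbb E_\pi[v_i(\sigma-x_i)]\le\gamma$$
*for every unfrozen $i$ and both signs $\sigma$.*

*Proof.* Let $k$ be the number of unfrozen coordinates. The case $k=0$ is immediate.

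Maintain a convex body, initially $[0,1]^{2k}$, with coordinates indexed by $(i,\sigma)$. Its centroid $a$ has positive entries. Request the point whose unfrozen coordinates are
$$x_i=\frac{a_{i,+}-a_{i,-}}{a_{i,+}+a_{i,-}}, \tag{9}$$
and set $r_{i,\sigma}=v_i(\sigma-x_i)$. Whatever the readings are,
$$\langle a,r\rangle=0,\qquad\|r\|_1\le2d\gamma^{-4}.$$
If $r=0$, return the point mass at this request. Otherwise, intersect the body with $\{a':\langle a',r\rangle\ge0\}$.

Put $\delta=\gamma^5/(2d)$. By Lemma A.1, the volume falls below $\delta^{2k}$ after $O(d\log(d/\gamma))$ cuts.

Suppose no convex combination of the vectors $r$ has all entries at most $\gamma$. The minimax theorem then gives a probability vector $a^*$ with $\langle a^*,r\rangle>\gamma$ for every cut. All points of the initial cube within $l_\infty$-distance $\delta$ of $a^*$ survive every cut. They have volume at least $\delta^{2k}$, a contradiction.

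So the desired combination exists. Carathéodory's theorem reduces its support to at most $2k+1$ requests. ∎

**Proposition A.4.** *Let $L=\log(d/\varepsilon)$. Algorithm 1 returns an $\varepsilon$-optimal point. It uses $O(d^5L^2)$ comparisons, involving $O(d^3L)$ distinct points.*

*Proof.* For each pair $(i,\sigma)$ that is ever recorded, mark the last round in which it is recorded. At most $2d$ rounds are marked, and any unmarked round is a valid choice in Step 3.

Let $j$ be the chosen round. If coordinate $i$ remained unfrozen in it, Lemmas A.2 and A.3 give
$$R_{i,\sigma}(\pi_j)\le c_i\gamma+2\gamma\le3\gamma .$$

If it was frozen at $\sigma$, then $R_{i,\sigma}(\pi_j)=0$. The same alarm occurred in a later round, when $X$ contained the support of $\pi_j$. Therefore
$$R_{i,-\sigma}(\pi_j)=-2\,\mathbb E_{\pi_j}[\sigma h_i(x)]\le6\gamma .$$
By (5), the error is at most $6d\gamma\le\varepsilon$.

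There are $2d+1$ rounds, at most $d+1$ runs per round, and $O(dL)$ requests per run. This gives $O(d^3L)$ requests, each costing $O(dL)$ comparisons. Since $|X|=O(d^2)$, all preparations together cost $O(d^5+d^2L)$ comparisons. ∎

### A.2. Upper bounds in Theorems 1–3

*Theorem 2.* Assume (3). To make a comparison $(x,y,\lambda)$, choose $S$ with $\sum_{k\in S}w_k=\lambda$. Make $n$ queries, ending at time $t$, so that for $k<n$ we have $x_{t-k}=x$ if $k\in S$ and $x_{t-k}=y$ otherwise.

In every coordinate, the sum in (1) differs from $\lambda h(x)+(1-\lambda)h(y)$ by at most $2\sum_{k\ge n}w_k\le\eta$. Hence $u_t$, with zeros replaced by $+1$, satisfies (4). Proposition A.4 gives the bound.

*Theorem 1(b).* Rescale the weights to $w_k=(1-\mu)\mu^k$. If $\mu\ge1/2$, then $w_k\le\mu^{k+1}$. Starting from $\lambda$, subtract $w_k$ whenever the remainder is at least $w_k$. A remainder in $[0,\mu^k]$ becomes one in $[0,\mu^{k+1}]$. Thus (3) holds, and $n=O(L/(1-\mu))$.

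*Theorem 1(c).* After $t$ earlier queries, query $x$ exactly $\lfloor\lambda n\rfloor$ times and $y$ exactly $n-\lfloor\lambda n\rfloor$ times. After division by $n$, the sum in (1) has error at most $(t+2)/n$ in each coordinate. Taking $n=\lceil(t+2)/\eta\rceil$ implements a comparison. So the complexity is finite.

*Theorem 3.* Fix a coordinate. The directions reveal its first nonzero value $h_i(x_{t_0})$ up to its magnitude. Use that magnitude as the unit, so that $V_{t_0,i}=1-\beta_{t_0}$. For $t>t_0$, we have $\beta_tV_{t-1,i}>0$, and (2) gives
$$h_i(x_t)=u_{t,i}\sqrt{\frac{\beta_tV_{t-1,i}}{1-(1-\beta_t)u_{t,i}^2}} .$$
By induction, all queried values of $h_i$ are known in this unit. Every comparison between queried points can therefore be evaluated exactly. One query for each distinct point in Proposition A.4 suffices. ∎

### A.3. Proof of Theorem 5

Set $\gamma=(\varepsilon^2/12)^2$ and $m=\lceil1/\gamma\rceil$. We generate points $x^1=0,x^2,\dots,x^m$.

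The meters use only $O(1/\eta)$ possible values of $\lambda$, all known in advance. Once $x^t$ is chosen, make all remaining comparisons between ordered pairs in $X=\{x^1,\dots,x^t\}$ at these values. Every coordinate can then prepare its meter on $X$ and read all points of $X$ without further queries.

If meter $i$ raises alarm $\sigma$, set $x^{t+1}_i=\sigma$. Otherwise, use (9) with
$$a_{i,\sigma}=\Big[\sum_{s\le t}v_i^s(\sigma-x^s_i)\Big]_+,$$
taking $x^{t+1}_i=0$ if both weights vanish. Finally, query the average $\bar x$ of the $m$ points. The number of queries is
$$O\Big(\frac{m^2\log(1/\eta)}{\eta(1-\mu)}\Big)=\frac{\varepsilon^{-O(1)}}{1-\mu}.$$

For the analysis, let $\Gamma_i=\max_{t\le m}|h_i(x^t)|$. Coordinates with $\Gamma_i=0$ have zero regret. All queries before the last are among the $x^t$, so comparison errors in coordinate $i$ are at most $\eta\Gamma_i$. We may therefore apply Lemma A.2 to $h_i/\Gamma_i$.

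In these units, let $R_\sigma$ be the cumulative regret after $t$ points, and let $r_\sigma$ be its next increment. We have $|r_+|+|r_-|\le2$, and we claim that
$$\sum_\sigma[R_\sigma]_+r_\sigma\le12\gamma m .$$
Without an alarm, this follows from $\sum_\sigma a_{i,\sigma}r_\sigma=0$ and $|[R_\sigma]_+-c_ia_{i,\sigma}|\le2\gamma m$. With alarm $\sigma$, it follows from $r_\sigma=0$ and $R_{-\sigma}\le6\gamma m$.

Hence $\sum_\sigma[R_\sigma]_+^2$ grows by at most $24\gamma m+4$ per step. At the end, $R_\sigma/m\le6\sqrt\gamma$, and (5) gives
$$J^*-J(\bar x)\le6\sqrt\gamma\sum_i\Gamma_i .$$

If no $x^t$ is $\varepsilon$-optimal, then $\|g(x^t)\|_1>\varepsilon/2$ for every $t$. In both the plain and normalized cases, $\sum_i\Gamma_i\le2/\varepsilon$. Then $\bar x$ is $\varepsilon$-optimal. ∎

### A.4. Lower bounds from a single ridge

We take $d=3$; extra coordinates can be ignored by the loss. Write $p=x_1-x_2$ and $q=x_1+x_2$ in terms of the coordinates of a point $x$, and let $p_t,q_t$ be their values at the $t$-th query. Define
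$$\lambda_t=\frac{\sum_{k<t}w_k\mathbf 1[p_{t-k}<0]}{\sum_{k<t}w_k}.$$

Let $\phi(a)=a$ in the plain case and $\phi(a)=a/(2a+\frac12)$ in the normalized case. It is an increasing bijection of $(0,\frac14]$, with $a\le\phi(a)\le2a$. For $\lambda_*\in(0,1)$, choose $\alpha,\beta$ by
$$\phi(\alpha)=\frac{1-\lambda_*}4,\qquad\phi(\beta)=\frac{\lambda_*}4,$$
and put
$$J_0(x)=\min\{\alpha p,-\beta p\}+\frac{x_3}2. \tag{10}$$
We select the slope $A_0=\alpha$ when $p<0$, and $A_0=-\beta$ otherwise.

**Lemma A.5.** *Let $0<\rho<\min\{\lambda_*,1-\lambda_*\}$. Suppose a method always has $|\lambda_t-\lambda_*|>\rho$ when it is given the answers*
$$u_t=(e_t,-e_t,1),\qquad e_t=\operatorname{sign}(\lambda_t-\lambda_*). \tag{11}$$
*Then, for $\varepsilon<\rho/4$, its success probability on some instance is at most $1/2$.*

*Proof.* Consider $J_\pm=J_0\pm\rho q/8$. Their selected supergradients are
$$\big(A_0\pm\rho/8,\ -A_0\pm\rho/8,\ 1/2\big).$$
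Since $|A_0|>\rho/8$, these have $l_1$-norm $2|A_0|+\frac12\in[\frac12,1]$.

Divide the sum in (1) by its total weight. Its first two coordinates are within $\rho/4$ of $(\lambda_t-\lambda_*)/4$ and its negative, respectively. Its third coordinate is positive. By induction, both instances give the answers (11), so the output has the same distribution on both.

Each maximum is at least $\frac12+\frac\rho4$, whereas $J_++J_-\le1$ on $Q$. No point is $\varepsilon$-optimal for both. ∎

*Proof of Theorem 1(a).* The newest query has at least a fraction $1-\mu$ of the total weight. Hence $\lambda_t\notin(\mu,1-\mu)$. Apply Lemma A.5 with $\lambda_*=1/2$ and $4\varepsilon<\rho<1/2-\mu$. ∎

*Proof of the lower bound in Theorem 1(c).* Let $1\le T<1/(8\varepsilon)$. For $t\le T$, we have $\lambda_t\notin(0,1/T)$. Take $\lambda_*=1/(2T)$ and $4\varepsilon<\rho<1/(2T)$. ∎

*Proof of necessity in Theorem 2.* The set of subsums is compact, being a continuous image of $\{0,1\}^{\mathbb N}$. If (3) fails, some nondegenerate closed interval $I\subset(0,1)$ has positive distance from it.

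Every possible $\lambda_t$ is within $\sum_{k\ge t}w_k$ of a subsum. So $\lambda_t\notin I$ for all large $t$. The remaining times contribute finitely many possible values. Choose a subinterval of $I$ avoiding them and apply Lemma A.5. ∎

*Proof of Theorem 4.* By Theorem 1(a), we may assume $\mu\ge1/2$. The set
$$E=\{\mu^k(1-\mu^l):k\in\mathbb Z,\ l\in\{1,2,\dots,\infty\}\}$$
is countable, closed in $(0,\infty)$, and invariant under multiplication by $\mu$. There are therefore a fixed $\kappa\in(0,1/4)$ and arbitrarily small $\lambda_*>0$ with
$$E\cap[(1-2\kappa)\lambda_*,(1+2\kappa)\lambda_*]=\varnothing. \tag{12}$$
Choose one with $6\lambda_*\le\kappa(1-\mu)$, and set $\rho=\kappa\lambda_*$.

Give the method the answers (11). Suppose $t$ is the first time with $|\lambda_t-\lambda_*|\le\rho$. Since $\lambda_t>0$, some query so far had $p<0$. Let the last maximal run of such queries have length $l$ and end at time $t-k$. Put $s=t-k-l$.

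If $s>0$, then $p_s\ge0>p_{s+1}$. A forward step along $(1,-1,1)$ cannot decrease $p$, so $\lambda_s<\lambda_*$. If $s=0$, set $\lambda_s=0$. In either case,
$$(1-\mu^t)\lambda_t=e+\mu^{k+l}(1-\mu^s)\lambda_s,\qquad e=\mu^k(1-\mu^l)\in E .$$
Thus $e\le\lambda_t\le2\lambda_*$, which gives $\mu^t\le\mu^k\le2\lambda_*/(1-\mu)$. It follows that
$$0\le\lambda_t-e\le\frac{6\lambda_*^2}{1-\mu}\le\kappa\lambda_* .$$
This contradicts (12). Lemma A.5 now applies with $\varepsilon_\mu=\rho/8$. ∎

### A.5. The lower bound in Theorem 1(b)

Fix $\mu\in[1/2,1)$. Let $K$ be an integer, sufficiently large in terms of $\mu$, and set
$$N=4^K,\qquad M=\Big\lfloor\frac K{4\log_2K}\Big\rfloor,\qquad T=\Big\lfloor\frac{K^2M}8\Big\rfloor .$$
We construct a random instance on which every deterministic method with $T$ queries reaches accuracy $\varepsilon<N^{-8}/4$ with probability $o(1)$, uniformly over methods. Conditioning on the random seed extends this to randomized methods. Taking the largest $K$ allowed by $\varepsilon$ gives $K=\Theta(\log(1/\varepsilon))$ and proves the bound.

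**Step 1: The instance.** Over all sequences of length $t\le K$, the fraction $\lambda_t$ takes fewer than $2^{K+1}$ values. Choose $\lambda_*\in[1/4,3/4]$ at distance at least $2^{-K-4}$ from all of them. Define $J_0$ by (10). Then $\alpha,\beta\in[1/32,3/16]$.

For integers $|j|\le3N^4$ and $|l|\le3N$, place a *site* at $(j+\xi_{jl},l)\in\mathbb R^2$, where the $\xi_{jl}$ are independent and uniform on $[0,1]$. Independently, choose $q^*$ uniformly from $\{1/N,2/N,\dots,1\}$. With $z=(N^4p,Nq)$, define the concave function
$$J(x)=J_0(x)-N^{-10}\max_{\text{sites }\zeta}\Big(\langle\zeta,z\rangle-\tfrac12\|\zeta\|_2^2\Big)-N^{-7}|q-q^*| .$$

The maximum selects the site $\zeta$ nearest to $z$; break ties by a fixed order on the indices. We use the supergradient $g=(A+B,-A+B,\frac12)$, where
$$A=A_0-N^{-6}\zeta_1,\qquad B=-N^{-9}\zeta_2-N^{-7}\operatorname{sign}(q-q^*).$$
Here $|A-A_0|\le4N^{-2}$ and $|B|\le2N^{-7}$. Thus $\|g\|_1=2|A|+\frac12\in[\frac12,1]$, and Assumption 1 holds. Direct differentiation gives, in both the plain and normalized cases,
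$$\frac{\partial h_1}{\partial A}\ge\frac14,\qquad\frac{\partial h_2}{\partial A}\le-\frac14. \tag{13}$$

The selected site is always within distance $1.2$ of $z$. Each query therefore has at most $12$ candidate site indices, all with $|l-Nq|<1.2$.

The term containing the sites is $4N^{-2}$-Lipschitz in $p$ and $3N^{-8}$-Lipschitz in $q$. Comparing with the point $(q^*/2,q^*/2,1)$ gives
$$J^*-J(x)\ge\tfrac12N^{-7}|q-q^*| .$$
An $\varepsilon$-optimal output must have $|q-q^*|<1/(2N)$. So each output is correct for at most one value of $q^*$.

**Step 2: There are few possible query sequences.** Let
$$m_t=\sum_{s\le t}\mu^{t-s}h(x_s),\qquad b_t=\frac14\sum_{s\le t}\mu^{t-s}\big(\mathbf 1[p_s<0]-\lambda_*\big).$$
The first two coordinates of $m_t$ differ from $b_t$ and $-b_t$ by $O(N^{-2}/(1-\mu))$, which is less than $1/N$. Call $t$ *critical* if $|b_t|\le1/N$. At all other times, the query points determine the answer.

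If $t<t'\le t+K$, the choice of $\lambda_*$ gives
$$|b_{t'}-\mu^{t'-t}b_t|\ge2^{-K-6}>2/N .$$
So $t$ and $t'$ cannot both be critical. There are at most $T/K+1$ critical times, each with at most nine answers. Over all instances, the method has at most
$$9^{T/K+1} \tag{14}$$
query sequences.

**Step 3: Locating $q^*$ requires many near-cancellations.** For the analysis, we define certain times to be *marked*, in increasing order.

At time $t$, call a query $s\le t$ *settled* if $q_s$ is within $3/N$ of some $q_{s'}$, where $s'$ is no later than the last marked time before $t$. Call the other queries *open*. Before the first mark, all queries are open.

Define $\tilde m_t$ like $m_t$, but replace $\operatorname{sign}(q_s-q^*)$ by zero at open queries. This does not change the normalizing factors. If $r$ is the latest open query, then
$$|m_{t,i}-\tilde m_{t,i}|\le\Delta_t:=\frac{2N^{-7}\mu^{t-r}}{1-\mu}\qquad(i=1,2).$$
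Mark time $t$ if there is an open query and $|\tilde m_{t,i}|\le\Delta_t$ for some $i\in\{1,2\}$. At unmarked times, the answer is $\operatorname{sign}(\tilde m_t)$.

At each marked time, disclose $\operatorname{sign}(l/N-q^*)$ for every grid point $l/N$ within $4/N$ of one of $q_1,\dots,q_t$. There are at most $9T$ such points, so there are at most $19T$ possible disclosures. The disclosure determines $\operatorname{sign}(q-q^*)$ whenever $q$ is within $3/N$ of one of $q_1,\dots,q_t$.

For fixed $\xi$, the disclosures therefore determine the entire run, including the marked times and all answers. Runs with fewer than $M$ marks produce at most $(19T)^M$ outputs. Since $19T\le K^4$,
$$\Pr(\text{success with fewer than }M\text{ marks})\le\frac{(19T)^M}N\le2^{-K}. \tag{15}$$

**Step 4: Many near-cancellations are unlikely.** Fix $q^*$. We take a union bound over the following data:

- a query sequence counted in (14);
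- the first $M$ marked times $t_1<\dots<t_M$;
- at each $t_n$, a coordinate $i_n\in\{1,2\}$ and a candidate site for the latest open query $r_n$.

The queries and marked times determine which queries are open. With the data fixed, let $\mathcal E_n$ be the event that query $r_n$ selects the specified site and $|\tilde m_{t_n,i_n}|\le\Delta_{t_n}$. This event depends only on $\xi$.

Since $r_n$ is open, $Nq_{r_n}$ is more than $3$ away from every $Nq_s$ with $s\le t_{n-1}$. Its specified site is therefore not a candidate for any of those queries. Hence $\mathcal E_1,\dots,\mathcal E_{n-1}$ do not depend on the variable $\xi_{jl}$ of this site.

Condition on all other site variables. Each query selects this site on an interval of values of $\xi_{jl}$, and otherwise selects a fixed other site. Up to endpoints, $[0,1]$ thus splits into at most $2T+1$ intervals with constant selections.

Consider an interval on which query $r_n$ selects the site. By (13), all queries selecting it move $\tilde m_{t_n,i_n}$ in the same direction as $\xi_{jl}$ increases. The absolute slope is at least $N^{-6}\mu^{t_n-r_n}/4$. Consequently,
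$$\Pr(\mathcal E_n\mid\text{all other site variables})\le\frac{(2T+1)\,2\Delta_{t_n}}{N^{-6}\mu^{t_n-r_n}/4}\le\frac{48T}{(1-\mu)N}.$$

Multiplying these bounds and summing over the data gives
$$\Pr(\text{at least }M\text{ marks})\le9^{T/K+1}\Big(24T\cdot\frac{48T}{(1-\mu)N}\Big)^M .$$
For large $K$, the expression in parentheses is at most $2^{-K}$, while $9^{T/K}\le2^{KM/2}$. This probability is therefore at most $9\cdot2^{-KM/2}$.

Together with (15), the success probability is at most $2^{-K}+9\cdot2^{-KM/2}$, which tends to zero. This completes the proof of Theorem 1. ∎
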